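# Independence of Exceedances for Rolling-Window Quantile Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A value-at-risk predictor is expected to produce independent exceedances at the nominal rate. We ask whether a predictor that sees only the last $m$ observations can do so when the losses are positive and i.i.d. with an unknown continuous distribution. Fix the quantile level $\beta$. No such predictor succeeds for every distribution, even if it is randomised and remembers its own exceedances. With these two aids, the longest horizon over which the exceedances can be exactly i.i.d. is of order $\beta^{-m}$, and the time needed to detect the failure, for the best predictor and the worst distribution, is $\exp(\Theta(\beta^{-m}))$. We then consider predictors with no memory of their exceedances, and require only that, as $m\to\infty$, the exceedances be indistinguishable from i.i.d. over any fixed number of windows, uniformly in the distribution. The least long-run mean squared coverage error is then asymptotically $\pi^2/4$ times that of historical simulation. It is attained by an age-weighted empirical quantile whose level is randomly perturbed.

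**JEL classification:** C12, C14, C53, G17

**Key words:** Value at risk, backtesting, historical simulation, prequential statistics, records, extremal polynomials.

## 1. Introduction

The standard check on a sequence of value-at-risk figures $q_1,q_2,\ldots$ is to note which of them were exceeded by the subsequent losses $Y_1,Y_2,\ldots$. If $q_k$ is the $\beta$-quantile of a continuous conditional distribution of $Y_k$, the indicators
$$a_k=\mathbf 1_{(Y_k\le q_k)}$$
are i.i.d. Bernoulli($\beta$). This is the null hypothesis of Christoffersen (1998) and the basis of the prequential approach to verification in Davis (2016). Davis applies his calibration and independence tests to a very simple algorithm, which takes the second largest of the last 20 returns and adds a multiple of the error in the exceedance frequency so far. On FTSE100 data it does remarkably well. The following definition keeps the information used by that algorithm and leaves everything else free.

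**Definition 1.1.** An *$m$-window predictor* is a sequence
$$q_k=g_k(Y_{k-m},\ldots,Y_{k-1};\,a_1,\ldots,a_{k-1};\,\xi),\qquad k\ge1,$$
where the $g_k$ are real-valued measurable functions and $\xi$ is a random element with a fixed law, independent of the data. The predictor is *pure* if no $g_k$ depends on $a_1,\ldots,a_{k-1}$.

Historical simulation, which reports an order statistic of the window, is pure. Davis's algorithm is a 20-window predictor that is not pure.

Our question is whether the null hypothesis can be true of *any* window predictor, and at what cost in accuracy. We pose it in the most favourable setting, that of i.i.d. data with an unknown distribution.

Two familiar devices give i.i.d. exceedances without knowledge of the distribution. The 'nonsense' predictor of Engle and Manganelli (2004), discussed by Holzmann and Eulert (2014) and by Davis, chooses at random between a very high and a very low threshold. It needs prior bounds on the data and has no accuracy. On-line conformal prediction (Vovk, Gammerman and Shafer, 2005) is accurate, but it relies on the independence of sequential ranks in an ever-growing sample.

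For estimated models, Escanciano and Olmo (2010) show how parameter estimation distorts backtests, and Escanciano and Pei (2012) show that the unconditional backtest is inconsistent for historical simulation. Those results concern particular predictors. The closest result we know that covers all predictors is due to Gui, Barber and Ma (2026), who determine the order of the accuracy lost when the exceedance *count* must be controlled on every data sequence. They place no limit on memory and do not require independence.

The paper is organised as follows. Section 2 fixes the measures of independence and accuracy. In Section 3 we show that exact independence must fail, for some distribution, within $O(\beta^{-m})$ steps (Theorem 3.1). For positive data, a predictor using feedback attains this order and postpones detection for a doubly exponential time (Theorem 3.2). Section 4 turns to pure predictors with long windows and shows that even approximate independence multiplies the error of historical simulation by at least $\pi^2/4$ (Theorem 4.1). Section 5 gives an algorithm attaining this factor (Theorem 5.2), whose likelihood is analysed in Appendix A.

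## 2. Independence and accuracy

Throughout, $\beta\in(0,1)$ is fixed and $\sigma^2=\beta(1-\beta)$. The data $(Y_k)_{k\in\mathbb Z}$ are i.i.d. with distribution function $F$ in the class $\mathcal F$ of continuous distributions on $(0,\infty)$. Positivity is used only in Theorem 3.2, where any known lower bound would serve. The variables $U_k=F(Y_k)$ are uniform and almost surely have the same ordering as the $Y_k$.

Write $\mathbf a_n=(a_1,\ldots,a_n)$, an empty word if $n\le0$. We measure departure from the null hypothesis by the total variation distance
$$\Delta_n=\sup_{F\in\mathcal F}d_{TV}\big(\mathrm{Law}_F(\mathbf a_n),\ \mathrm{Bernoulli}(\beta)^{\otimes n}\big).$$
This is nondecreasing in $n$. It is the largest amount by which the rejection probability of a test based on $\mathbf a_n$ can exceed the size of that test.

We measure accuracy by the mean squared coverage error
$$R_n(F)=\frac1n\sum_{k=1}^n\mathbb E\big(F(q_k)-\beta\big)^2 .$$
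This is twice an excess quantile score, since $(\mathbf 1_{(q\ge Y)}-\beta)(F(q)-F(Y))$ has expectation $\frac12(F(q)-\beta)^2+\frac12\sigma^2$. For historical simulation with the order statistic of rank $\lceil\beta m\rceil$, the variable $F(q_k)$ has a beta distribution and
$$R_n(F)\sim\sigma^2/m\qquad(m\to\infty).\tag{2.1}$$

## 3. Exact independence

Let $M_k=\max(U_{k-m},\ldots,U_{k-1})$. Call a time $k\ge1$ a *record* if $U_k>M_k$. By convention, times $k\le0$ are not records.

Let $\rho_L$ be the probability that, among $L$ independent uniform variables, none with index greater than $m$ exceeds all of its $m$ immediate predecessors. Thus $\rho_0=1$, and $L$ given consecutive positive times are free of records with probability $\rho_{L+m}\le\rho_L$.

In the event defining $\rho_L$, the largest variable must occupy a position $j\le m$. What remains is the same condition on the last $L-j$ variables. Hence
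$$L\rho_L=\sum_{j=1}^{\min(m,L)}\rho_{L-j},\qquad \sum_{L\ge0}\rho_Lz^L=\exp\Big(\sum_{j=1}^m\frac{z^j}{j}\Big).\tag{3.1}$$
This is also the classical generating function for permutations with no cycle longer than $m$ (Flajolet and Sedgewick, 2009).

### 3.1. An obstruction

**Theorem 3.1.** *There is a constant $C=C(\beta)$ such that, for every $m\ge1$ and every $m$-window predictor,*
$$\Delta_n>0\ \text{ if } n\ge C\beta^{-m},\qquad \Delta_n\ge0.99\ \text{ if } n\ge\exp(C\beta^{-m}).$$
*Moreover $\Delta_n\to1$ as $n\to\infty$.*

*Proof.* Fix $n$ and $\varepsilon>0$. We first find $F\in\mathcal F$ under which, with probability at least $1-\varepsilon$, every record up to time $n$ is an exceedance.

Let $\Gamma(w,\xi)$ be the maximum of $g_k(w;a;\xi)$ over $k\le n$ and all binary words $a$ of length $k-1$. It is finite. Take an integer $J\ge(m+n)^2/\varepsilon$ and put $y_1=1$. Choose $y_{i+1}>y_i+1$ successively, so large that
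$$\mathbb P[\Gamma(W,\xi)\ge y_{i+1}]\le\varepsilon/(2n)$$
whenever the $m$ coordinates of $W$ are independent of each other and of $\xi$, and each is uniform on one of the intervals $[y_j,y_j+1]$, $j\le i$. There are finitely many such laws for $W$, so this is possible.

Let $F$ be the equal mixture of the uniform laws on the first $J$ intervals. With probability at least $1-\varepsilon/2$, the $m+n$ observations fall in different intervals. A record then lies in a higher interval than everything in its window. Conditioning on the intervals and taking a union bound proves the claim.

Next put $z=e^{1/m}/\beta$ and $C_1=e/(1-\beta)^2$. Since $m/(m-i)\le i+1$ for $0\le i<m$, we have $\sum_{j\le m}z^j/j\le C_1\beta^{-m}/m$. By (3.1),
$$\rho_L\le z^{-L}\exp\Big(\sum_{j\le m}\frac{z^j}j\Big)\le\beta^Le^{-L/(2m)}\qquad\text{for }L\ge2C_1\beta^{-m}.\tag{3.2}$$
For such $L$, the event $a_1=\cdots=a_L=1$ gives $\Delta_L\ge\beta^L-\rho_L>0$, because $\varepsilon$ is arbitrary.

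Now take $B=\lceil\beta^{-L}e^{L/(4m)}\rceil$ consecutive blocks of length $L$, and consider the event that some block contains no exceedance. Under the Bernoulli law its probability is at least $1-\exp(-e^{L/(4m)})$. Under the distribution constructed above for $n=BL$, it is at most $B\rho_L+\varepsilon\le2e^{-L/(4m)}+\varepsilon$. Therefore
$$\Delta_{BL}\ge1-3e^{-L/(4m)}.$$
Taking $L=\lceil C_2\beta^{-m}\rceil$, with $C_2\ge2C_1$ so large that $L\ge24m$ for all $m$, gives the second assertion. Letting $L\to\infty$ gives the third. $\square$

The unfavourable distribution depends on the predictor and the horizon. If $q_k$ never exceeds the window maximum, every $F$ will do.

The horizons need not be large. For Davis's values $m=20$ and $\beta=0.9$, the sum in (3.2) is below $13.05$, so the first inequality gives $\rho_{220}<0.9^{200}$. Hence $\Delta_{200}>0$ for every 20-window predictor.

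### 3.2. A feedback predictor

Theorem 3.1 uses only one pattern, a long run without exceedances. There are exponentially many other patterns to get right, yet both of its scales are sharp.

**Theorem 3.2.** *There is a constant $c=c(\beta)>0$ such that, for all sufficiently large $m$, some $m$-window predictor for positive data has*
$$\Delta_n=0\ \text{ for } n\le\beta^{-m}/11,\qquad \Delta_n\le n\exp(-c\beta^{-m})\ \text{ for all } n.$$

At time $k$ the predictor tosses a fresh coin. It reports the window maximum with probability
$$\theta_k=\min\big(1,\ \beta/\mathbb E[M_k\mid\mathbf a_{k-1}]\big),$$
and otherwise reports $0$. This defines $\theta_k$ recursively as a function of $\mathbf a_{k-1}$ that does not involve $F$, and
$$\mathbb P[a_k=1\mid\mathbf a_{k-1}]=\min\big(\beta,\ \mathbb E[M_k\mid\mathbf a_{k-1}]\big).\tag{3.3}$$
In particular every word has positive probability. We must show that an observer of the exceedances almost never has reason to think that the window maximum is low.

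Given the data, the probability of a specified word $\mathbf a_s$ is
$$\prod_{1\le j\le s}w_j,\qquad w_j=\begin{cases}\theta_j\mathbf 1_{(j\text{ is not a record})},&a_j=1,\\ 1-\theta_j\mathbf 1_{(j\text{ is not a record})},&a_j=0.\end{cases}\tag{3.4}$$
It depends on the data only through the set of records.

Let $\mathcal U_s=\sigma(U_j:j\le s)$, and let $N_s$ be the event that $(s,s+m]$ contains no record. If $t$ is a record, then $U_t$ dominates everything earlier in the next window, so
$$\mathbb P[\text{no record in }(t,t+L]\mid\mathcal U_t]=U_t^L\rho_L .\tag{3.5}$$

**Lemma 3.3.** *(i) For all $s$ and $\gamma\in[0,1]$,*
$$\mathbb P[N_s,\ M_{s+m+1}\le\gamma\mid\mathcal U_s]\ge\gamma^m\,\mathbb P[N_s\mid\mathcal U_s].$$

*(ii) Condition on the set of records up to time $s\ge0$. Let $t$ be the last of them, with $t=0$ if there is none, and put $L=s-t$. Then $N_s$ has conditional probability at least $1/(L+m+m^2)$.*

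*Proof.* (i) Multiplying $U_{s+1},\ldots,U_{s+m}$ by $\gamma$ preserves $N_s$ and has Jacobian $\gamma^m$.

(ii) By (3.1), $\rho_{L+m}\ge\rho_L/(L+m)$ for every $L\ge0$. If there is no record, the probability in question is $\rho_{s+2m}/\rho_{s+m}\ge1/(s+2m)$, which suffices.

Otherwise, given the set of records up to $t$, the variable $U_t$ has a nondecreasing density $f$, since the only condition on it is $U_t>M_t$. By (3.5) the probability in question is
$$\frac{\rho_{L+m}\int_0^1y^{L+m}f(y)\,dy}{\rho_L\int_0^1y^Lf(y)\,dy}\ge\frac1{L+m}\cdot\frac{L+1}{L+m+1}\ge\frac1{L+m+m^2}.$$
The first inequality uses the positive correlation of the nondecreasing functions $y^m$ and $f$ under the density $(L+1)y^L$. $\square$

Put $\ell=\lfloor\beta^{-m}/11\rfloor$, and take $m$ so large that $\ell\ge m+m^2$ and $(1-\beta)\ell\ge4m$. Call a word *regular* if every $\ell$ consecutive entries include at least $2m$ zeros. Words shorter than $\ell$ are regular, as are initial segments of regular words.

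**Lemma 3.4.** *If $\mathbf a_s$ is regular, then $\mathbb P[N_s\mid\mathbf a_s]\ge1/(4\ell)$.*

*Proof.* For $0\le s\le\ell$ this follows from Lemma 3.3(ii) and (3.4). For $s<0$, use $N_s\supset N_0$.

Suppose $s>\ell$. Put $u=s-\ell$ and let $A$ be the event that $(u,s]$ contains no record. By Lemma 3.3(ii) and (3.4), it suffices to prove that $\mathbb P[A\mid\mathbf a_s]\le\frac12$.

There are at least $m$ times $t\in(u+m,s]$ with $a_t=0$. Fix one and put $L=s-t$. Let $B_t$ be the event that $t$ is the only record in $(u,s]$, and $G$ the event that $(u,t)$ contains no record. Then
$$\mathbb P[B_t\mid\mathcal U_{t-1}]=\mathbf 1_G\,\rho_L\frac{1-M_t^{L+1}}{L+1},\qquad \mathbb P[A\mid\mathcal U_{t-1}]\le\mathbf 1_G\,\rho_LM_t^{L+1}.$$
The equality follows from (3.5). For the inequality, note that on $A$ all of $U_t,\ldots,U_s$ lie below $M_t$, and the last $L$ of them satisfy the condition defining $\rho_L$.

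By Lemma 3.3(i) at time $t-m-1\ge u$, the law of $M_t$ given $\mathcal U_u$ and $G$ is stochastically smaller than that of the maximum of $m$ uniform variables. The conditional mean of $M_t^{L+1}$ is thus at most $m/(m+L+1)$, and it follows that
$$\mathbb P[B_t\mid\mathcal U_u]\ge\mathbb P[A\mid\mathcal U_u]/m .$$
The product $\prod_{u<j\le s}w_j$ is constant on $A$ and on $B_t$. It is at least as large on $B_t$, because $a_t=0$. The other factors in (3.4) are $\mathcal U_u$-measurable, so $\mathbb P[B_t\mid\mathbf a_s]\ge\mathbb P[A\mid\mathbf a_s]/m$. The events $B_t$ are disjoint from each other and from $A$, so summing over $t$ completes the proof. $\square$

**Lemma 3.5.** *If $\mathbf a_{k-1}$ is regular, then $\mathbb P[M_k\le\gamma\mid\mathbf a_{k-1}]\le4\ell\gamma^m$ for all $\gamma\in[0,1]$.*

*Proof.* Partition the sample space according to the largest $s\le k-1-m$ for which $N_s$ occurs, and the set of records in $(s+m,k)$. Such an $s$ exists because $N_{-m}$ is certain. Each cell has the form $N_s\cap\Pi$, where the event $\Pi$ specifies the records in $(s+m,k)$.

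If $(s+m,k)$ contains any integers, maximality of $s$ shows that $s+m+1$ is a record and that no $m$ consecutive times in that interval are free of records. This has two consequences, both trivial when the interval contains no integers:

* On $\Pi$ we have $M_k=\max_{s<j<k}U_j$.
* The probability $\mathbb P[\Pi\mid\mathcal U_{s+m}]$ is a nonincreasing function of $M_{s+m+1}$ alone, since values preceding a record have no effect on later records.

The event $\Pi$ depends only on the relative order of $(U_j)_{s<j<k}$, which is independent of their maximum. The first fact therefore gives
$$\mathbb P[N_s\cap\Pi,\ M_k\le\gamma\mid\mathcal U_s]\le\gamma^m\,\mathbb P[\Pi].$$
The second fact and Lemma 3.3(i) give
$$\mathbb P[N_s\cap\Pi\mid\mathcal U_s]\ge\mathbb P[N_s\mid\mathcal U_s]\,\mathbb P[\Pi].$$
Multiply both inequalities by $\prod_{1\le j\le s}w_j$ and take expectations. The remaining factors in the likelihood of $\mathbf a_{k-1}$ are constant on $N_s\cap\Pi$. On every cell of positive conditional probability we obtain
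$$\mathbb P[M_k\le\gamma\mid\mathbf a_{k-1},\,N_s\cap\Pi]\le\frac{\gamma^m}{\mathbb P[N_s\mid\mathbf a_s]}\le4\ell\gamma^m,$$
by Lemma 3.4. Now average over the cells. $\square$

*Proof of Theorem 3.2.* Let $\gamma_0=(4\ell)^{-1/m}$. Since $4e<11$, we have $\gamma_0\ge\beta e^{1/m}\ge\beta(1+1/m)$. For regular $\mathbf a_{k-1}$, Lemma 3.5 gives
$$\mathbb E[M_k\mid\mathbf a_{k-1}]\ge\int_0^{\gamma_0}(1-4\ell\gamma^m)\,d\gamma=\frac{m\gamma_0}{m+1}\ge\beta .$$
By (3.3), every word whose proper initial segments are regular has exactly its Bernoulli probability. Thus $\Delta_n=0$ for $n\le\ell$.

In general, $\Delta_n$ is at most the Bernoulli probability that a word of length $n$ is not regular. By Chernoff's bound this is at most
$$n\,\mathbb P[\mathrm{Bin}(\ell,1-\beta)<2m]\le ne^{-(1-\beta)\ell/8}.\qquad\square$$

This predictor is a relative of the nonsense predictor, and a comparison of scores would reject it at once. We now bring accuracy into the problem.

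## 4. The price of independence

Consider a sequence of pure predictors, one for each window length $m$. We say that it *passes the backtests* if $\Delta_{Tm}\to0$ as $m\to\infty$ for every positive integer $T$. The predictors may vary with time and need not be based on ranks.

**Theorem 4.1.** *If a sequence of pure $m$-window predictors passes the backtests, then for every $F\in\mathcal F$,*
$$\liminf_{T\to\infty}\ \liminf_{m\to\infty}\ mR_{Tm}(F)\ \ge\ \frac{\pi^2}4\,\sigma^2 .$$

By (2.1), historical simulation does not pass. Nor does any pure competitor whose error stays within a factor $2.46$ of it.

The proof treats the predictor as a filter from data to exceedances. The filter must cancel constant inputs, because the predictor has to absorb a change in $F$. It may amplify no frequency, because its output has to be white noise. This conflict resembles the one expressed by Bode's sensitivity integral in control theory. Its sharp form for a finite filter is the following solution, by Lachance, Saff and Varga (1979), of a problem of Halász.

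We prove it using the lattice factorisation of lossless filters (see Vaidyanathan, 1993), which is needed again in Section 5. Write
$$O_\omega=\begin{pmatrix}\cos\omega&-\sin\omega\\ \sin\omega&\cos\omega\end{pmatrix},\qquad D(z)=\begin{pmatrix}1&0\\0&z\end{pmatrix},$$
and let $e_1,e_2$ be the standard basis of $\mathbb R^2$.

**Lemma 4.2** (Lachance, Saff and Varga). *Let $p$ be a real polynomial of degree at most $d$, with $p(1)=0$ and $|p|\le1$ on the unit circle. Then $|p(0)|\le\cos^{d+1}\frac{\pi}{2d+2}$.*

*Proof.* By the Fejér–Riesz theorem, $p$ is the first component of a polynomial $V(z)=\sum_{j=0}^dV_jz^j$ with $V_j\in\mathbb R^2$ and $\|V(z)\|=1$ on the circle. If $d\ge1$, this identity forces $V_0\perp V_d$. Choose $|\omega_d|\le\pi/2$ such that $O_{\omega_d}^{-1}V_0\in\mathbb Re_1$ and $O_{\omega_d}^{-1}V_d\in\mathbb Re_2$. Then $V=O_{\omega_d}D\tilde V$, where $\tilde V$ has degree at most $d-1$ and unit norm on the circle. By induction,
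$$V(z)=\pm O_{\omega_d}D(z)\cdots O_{\omega_1}D(z)O_{\omega_0}e_1,\qquad|\omega_j|\le\pi/2 .$$
Thus $|p(0)|=\prod\cos\omega_j$ and $0=p(1)=\pm\cos\sum\omega_j$, so that $\sum|\omega_j|\ge\pi/2$. The result follows because $\log\cos$ is concave and decreasing on $[0,\pi/2)$. $\square$

For the rest of the paper put
$$x_k=\frac{a_k-\beta}\sigma,\qquad b_k=\frac{\mathbf 1_{(U_k\le\beta)}-\beta}\sigma,\qquad\nu_k=\frac{F(q_k)-\beta}\sigma .$$
The $b_k$ are i.i.d. with mean $0$ and variance $1$. Given $\xi$ and the data before time $k$, the mean of $x_k-b_k$ is $\nu_k$. Hence
$$x_k=b_k+\nu_k+r_k,\qquad \mathbb Er_k^2\le\mathbb E(x_k-b_k)^2=\mathbb E|\nu_k|/\sigma,\tag{4.1}$$
where the $r_k$ are martingale differences.

*Proof of Theorem 4.1.* Fix $F$ and positive integers $T,N$. Let $v_T=\liminf_mmR_{Tm}(F)/\sigma^2$, which we may suppose finite, and pass to a subsequence attaining it.

Put $h=\lfloor m/N\rfloor$, $I=NT$ and $d=N+1$. Then $Ih\le Tm$, and $dh\ge m$ for large $m$. Define the block sums
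$$X_i=h^{-1/2}\sum_{(i-1)h<k\le ih}x_k\quad(1\le i\le I),\qquad W_j=h^{-1/2}\sum_{(j-1)h<k\le jh}b_k\quad(1-d\le j\le I).$$
Each of the vectors $X$ and $W$ is asymptotically standard normal, the first because $\Delta_{Tm}\to0$. Along a further subsequence the pair converges in law to some $(X^*,W^*)$, which need not be jointly normal. We establish three properties of $c_{ij}=\mathbb E[X_i^*W_j^*]$.

(a) *$c_{ij}=0$ unless $0\le i-j\le d$.* The predictor is pure, so $X_i$ depends only on $\xi$ and the data in blocks $i-d,\ldots,i$. It is independent of each other $W_j$, and independence passes to the limit.

(b) *$\sum_jc_{ij}=0$ for each $i$.* For real $t$ and large $m$, the distribution with density
$$1+th^{-1/2}\big(\mathbf 1_{(F(y)\le\beta)}-\beta\big)/\sigma$$
relative to $F$ belongs to $\mathcal F$. So $X$ is asymptotically standard normal under it too. The likelihood ratio of the $I+d$ blocks is $\prod_k(1+th^{-1/2}b_k)$. This is bounded in $L^2$ and equals $\exp(t\sum_jW_j-t^2(I+d)/2)+o_P(1)$. As in Le Cam's third lemma, for bounded continuous $\phi$,
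$$\mathbb E\Big[\phi(X^*)\exp\Big(t\sum_jW_j^*-t^2(I+d)/2\Big)\Big]=\mathbb E\phi(X^*).$$
Differentiating at $t=0$ gives $\mathbb E[\phi(X^*)\sum_jW^*_j]=0$. Let $\phi$ run through truncations of the $i$th coordinate.

(c) *$\sum_ic_{ii}\ge I-Tv_T/2$.* We have $\sum_{k\le Ih}\mathbb E\nu_k^2\le Tv_T+o(1)$. By (4.1) and the Cauchy–Schwarz inequality, the contribution of the $r_k$ to $X_i-W_i$ has second moment $O(h^{-1/2})$. The square of the contribution of the $\nu_k$ is at most the sum of $\nu_k^2$ over the block. Fatou's lemma gives $\sum_i\mathbb E(X_i^*-W_i^*)^2\le Tv_T$, which is (c).

By (a), the function
$$p(z)=\frac1I\sum_{i,j}c_{ij}z^{i-j}=\frac1I\,\mathbb E\Big[\Big(\sum_iX_i^*z^i\Big)\Big(\sum_jW_j^*z^{-j}\Big)\Big]$$
is a polynomial of degree at most $d$. By (b) and (c), $p(1)=0$ and $p(0)\ge1-v_T/(2N)$. On the unit circle the Cauchy–Schwarz inequality gives $|p|\le\sqrt{(I+d)/I}\le\sqrt{1+2/T}$. Lemma 4.2 now yields
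$$v_T\ge2N\Big(1-\sqrt{1+2/T}\,\cos^{N+2}\frac\pi{2N+4}\Big).$$
Let $T\to\infty$ and then $N\to\infty$. The right side tends to $\pi^2/4$. $\square$

## 5. An algorithm attaining the bound

Equality holds in Lemma 4.2 when all the angles equal $\pi/(2d+2)$. Accordingly, put $\omega=\pi/(2m+2)$ and define
$$\binom{P(z)}{Q(z)}=\big(O_\omega D(z)\big)^mO_\omega e_1,\qquad \frac{P(z)}{P(0)}=1-\sum_{j=1}^mK_jz^j,\qquad\frac{Q(z)}{P(0)}=\sum_{j=0}^mH_jz^j .$$
Then $P(1)=0$, $P(0)=\cos^{m+1}\omega$, and $|P|^2+|Q|^2=1$ on the unit circle. With $\kappa=P(0)^{-2}$, it follows that
$$\sum_jK_j=1,\qquad\sum_jK_j^2+\sum_jH_j^2=\kappa-1\sim\frac{\pi^2}{4m}.\tag{5.1}$$

**Lemma 5.1.** *The $K_j$ are positive, and $\max_jK_j+\sum_{j<m}|K_{j+1}-K_j|=O(1/m)$.*

*Proof.* Expand the matrix product as a sum over words in $\{1,2\}^m$. A word with $j$ twos, arranged in $r$ runs, contributes $(-\tan^2\omega)^rz^j$ to $P(z)/P(0)$. Counting these words gives
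$$K_j=\sum_{r\ge1}(-1)^{r-1}\binom{j-1}{r-1}\binom{m-j+1}{r}\tan^{2r}\omega .\tag{5.2}$$
Since $\tan\omega\le2/(m+1)$, each term is in absolute value at most $(m-1)^2\tan^2\omega/8\le\frac12$ times its predecessor. Hence $0<K_j\le m\tan^2\omega\le4/m$.

The first binomial coefficient is nondecreasing in $j$ and the second is nonincreasing. The total variation in $j$ of the $r$th term is therefore at most $2\cdot4^r/(m\,(r-1)!\,r!)$. Summing over $r$ gives $O(1/m)$. $\square$

Let $\xi=(\xi_k)_{k\in\mathbb Z}$ be independent standard normal variables and put $\eta_k=\sum_{j=0}^mH_j\xi_{k-j}$. The predictor is
$$q_k=\min\Big\{y\in\{Y_{k-m},\ldots,Y_{k-1}\}:\ \sum_{j=1}^mK_j\mathbf 1_{(Y_{k-j}\le y)}\ge\min(\beta+\sigma\eta_k,\,1)\Big\}.\tag{5.3}$$

This is an age-weighted historical simulation of the kind introduced by Boudoukh, Richardson and Whitelaw (1998), with different weights and a fluctuating level. By (5.2), when $j/m\to t\in(0,1)$,
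$$mK_j\to\frac\pi2\sqrt{\frac{1-t}t}\;J_1\big(\pi\sqrt{t(1-t)}\big),$$
where $J_1$ is the Bessel function. Learning from the window introduces correlation between exceedances, since a large loss raises the next $m$ thresholds. The fluctuation $\eta_k$ is designed to cancel it.

**Theorem 5.2.** *The pure predictors (5.3) pass the backtests. Their error $R_n(F)$ depends on neither $n$ nor $F\in\mathcal F$, and*
$$R_n(F)\sim\frac{\pi^2}4\,\frac{\sigma^2}m\qquad(m\to\infty).$$

The two assertions are proved in Propositions A.1 and A.2. Together with Theorem 4.1, they show that the constant $\pi^2/4$ is exact.

These results concern tests that use only the exceedance sequence, and $\beta$ is held fixed. We have not determined the best accuracy when feedback is allowed, nor whether a pure predictor can attain the horizons of Theorem 3.2.

## Appendix A. The likelihood of the exceedance sequence

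The rule (5.3) selects an observation by its rank, so we may assume $Y_k=U_k$. The rule is also stationary in $k$. We write $\|\cdot\|$ for the $L^2$ norm. The first step is a Bahadur representation, obtained by the usual monotonicity argument (compare Ghosh, 1971).

**Proposition A.1.** *As $m\to\infty$, $\mathbb E\nu_k^4=O(m^{-2})$ and*
$$\Big\|\nu_k-\eta_k+\sum_jK_jb_{k-j}\Big\|=o(m^{-1/2}).\tag{A.1}$$
*Consequently $m\,\mathbb E\nu_k^2\to\pi^2/4$.*

*Proof.* Put $G(u)=\sum_jK_j\mathbf 1_{(U_{k-j}\le u)}$ and $\lambda=\beta+\sigma\eta_k$. By (5.1), $\lambda\in(0,1)$ outside an event of probability exponentially small in $m$. That event is negligible, since $\nu_k$ is bounded.

For $\lambda\in(0,1)$, we have $q_k\le u$ if and only if $G(u)\ge\lambda$. Hoeffding's inequality then gives
$$\mathbb P[\,|q_k-\lambda|>t\mid\xi\,]\le2\exp\Big(-2t^2\Big/\sum_jK_j^2\Big),$$
and the fourth moment bound follows from (5.1).

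The nondecreasing process $Z(t)=\sqrt m\,\big(G(\beta+t/\sqrt m)-G(\beta)\big)$ has mean $t$ and variance $O(m^{-1/2})$, for fixed $t$ and large $m$. So $Z(t)\to t$ in probability, uniformly on compact sets. Now $\sqrt m(q_k-\beta)$ is the first point at which $Z$ reaches the level
$$\sqrt m\,(\lambda-G(\beta))=\sigma\sqrt m\Big(\eta_k-\sum_jK_jb_{k-j}\Big).$$
This level has bounded fourth moment, so its difference from $\sqrt m(q_k-\beta)$ tends to zero in probability. The fourth moment bounds give convergence in $L^2$, which is (A.1). The last assertion follows from (5.1). $\square$

**Proposition A.2.** *For fixed $T$ and $n=Tm$, we have $\Delta_n\to0$.*

*Proof.* We compare the likelihood of $\mathbf a_n$ with that of a Gaussian model in which the cancellation is exact.

*Step 1: a linear approximation.* On an enlarged space, construct independent standard normal variables $\epsilon_{1-m},\ldots,\epsilon_0$ such that
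$$\max_{i\le m}\ \mathbb E\Big(\sum_{j=0}^{i-1}(b_{-j}-\epsilon_{-j})\Big)^2=O(\sqrt m).\tag{A.2}$$
To do so, embed the partial sums of $b_0,b_{-1},\ldots$ in a Brownian motion $B$ at Skorokhod times $\tau_i$, and take the $\epsilon$'s to be the unit increments of $B$. Then $\mathbb E(B_{\tau_i}-B_i)^2=\mathbb E|\tau_i-i|=O(\sqrt i)$. The construction is made independently of $\xi$ and of the data at positive times.

Let $\zeta=(\xi,\epsilon_{1-m},\ldots,\epsilon_0)$. For any $x\in\mathbb R^n$, define recursively
$$\mu_k=\eta_k-\sum_{j=1}^mK_j\epsilon_{k-j},\qquad\epsilon_k=x_k-\mu_k\qquad(1\le k\le n).\tag{A.3}$$
Thus $\mu_k$ is a linear function of $\zeta$ and $x_1,\ldots,x_{k-1}$.

Evaluate (A.3) at the actual standardised indicators $x_k$. By (4.1) and (A.1),
$$\nu_k-\mu_k=\sum_{j<k}K_j(\nu_{k-j}-\mu_{k-j})+\sum_{j<k}K_jr_{k-j}-\sum_{j\ge k}K_j(b_{k-j}-\epsilon_{k-j})+\delta_k,$$
where $1\le j\le m$ in each sum and $\max_k\|\delta_k\|=o(m^{-1/2})$. The second sum has norm $O(m^{-3/4})$, by orthogonality and (4.1). So does the third, by summation by parts, Lemma 5.1 and (A.2). Since $K_j\le4/m$ and $n=Tm$, the discrete Gronwall inequality gives
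$$\max_{k\le n}\|\nu_k-\mu_k\|=o(m^{-1/2}).\tag{A.4}$$

*Step 2: a Gaussian identity.* Define
$$\tilde\Lambda(x,\zeta)=\exp\sum_{k=1}^n\big(x_k\mu_k-\tfrac12\mu_k^2\big).$$
Suppose for a moment that $x$ were generated from (A.3) using standard normal $\epsilon_1,\ldots,\epsilon_n$, independent of each other and of $\zeta$. Given $\zeta$, its density relative to the standard normal law would be $\tilde\Lambda$. Unconditionally, it would be a segment of a stationary Gaussian sequence with spectral density $\kappa(|P|^2+|Q|^2)=\kappa$, so its coordinates would be independent $N(0,\kappa)$. Integrating over $\zeta$ therefore gives
$$\int\tilde\Lambda(x,\zeta)\,\mathbb P(d\zeta)=\Psi(x):=\kappa^{-n/2}\exp\big(\tfrac12(1-\kappa^{-1})|x|^2\big).\tag{A.5}$$
Both sides are continuous in $x$, the left by dominated convergence since $\tilde\Lambda\le e^{|x|^2/2}$. Hence (A.5) holds for *every* $x$, including standardised binary vectors.

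Let $\mathbb Q$ be the law under which $\mathbf a_n$ is i.i.d. Bernoulli($\beta$) and independent of $\zeta$, with the law of $\zeta$ unchanged. Under $\mathbb Q$, the ratio $|x|^2/n$ is bounded and tends to $1$ in probability. Since $\kappa-1=O(1/n)$,
$$\mathbb E_{\mathbb Q}|\Psi-1|\to0.\tag{A.6}$$

*Step 3: comparison of likelihoods.* Put $\bar\nu_k=\mathbb E[\nu_k\mid\mathbf a_{k-1},\zeta]$, which is also the conditional mean of $x_k$. The true law $\mathbb P$ of $(\mathbf a_n,\zeta)$ has density
$$\Lambda=\prod_{k=1}^n(1+x_k\bar\nu_k)$$
relative to $\mathbb Q$. By conditional Jensen's inequality, Proposition A.1 and (A.4),
$$\max_k\mathbb E\bar\nu_k^4=O(m^{-2}),\qquad\sum_k\mathbb E(\bar\nu_k-\mu_k)^2\to0 .$$
In particular $\sum_k|\bar\nu_k|^3\to0$ in probability. Expanding the logarithm and using $x_k^2=1+(1-2\beta)x_k/\sigma$, we find that under $\mathbb P$,
$$\log\frac\Lambda{\tilde\Lambda}=\sum_kx_ky_k-\frac12\sum_k(\bar\nu_k^2-\mu_k^2)+o_P(1),\qquad y_k=\bar\nu_k-\mu_k-\frac{1-2\beta}{2\sigma}\bar\nu_k^2 .$$
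Here $y_k$ is a function of $(\mathbf a_{k-1},\zeta)$, and $\sum_k\mathbb Ey_k^2\to0$. The martingale $\sum_k(x_k-\bar\nu_k)y_k$ therefore tends to zero in $L^2$. Since $\sum_k\mathbb E\bar\nu_k^2=O(1)$, the Cauchy–Schwarz inequality shows that $\sum_k\bar\nu_ky_k$ and $\sum_k(\bar\nu_k^2-\mu_k^2)$ tend to zero in $L^1$.

Thus $\tilde\Lambda/\Lambda\to1$ in $\mathbb P$-probability, and
$$\mathbb E_{\mathbb Q}(\Lambda-\tilde\Lambda)^+=\mathbb E_{\mathbb P}(1-\tilde\Lambda/\Lambda)^+\to0 .$$
By (A.5) and (A.6), $\mathbb E_{\mathbb Q}\tilde\Lambda\to1=\mathbb E_{\mathbb Q}\Lambda$. It follows that $\mathbb E_{\mathbb Q}|\Lambda-\tilde\Lambda|\to0$. Integrating out $\zeta$ gives
$$2\Delta_n\le\mathbb E_{\mathbb Q}|\Lambda-\tilde\Lambda|+\mathbb E_{\mathbb Q}|\Psi-1|\to0.\qquad\square$$
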